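# Oscillation of Procrustes Superposition Methods for Protein Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Structal Method aligns two proteins by alternating Dynamic Programming with a least-squares (Procrustes) fit. It may oscillate, but it does not if its score is replaced by a truncated quadratic one. We prove that there is no other such replacement in a natural class of scores: those with a positive gap penalty and a Lipschitz function of the squared distance that has negative initial slope and decreases strictly while it is positive. For every other score in this class, the method in exact arithmetic simulates finite cellular automata on suitable compact self-avoiding chains. On chains with at most $n$ atoms it can enter a cycle of period $n^{\Omega(\log n)}$, even if it starts at a global maximizer of the score. For the Structal score, this order is sharp under a fixed tie-breaking rule, and deciding whether the method stops is hard for $\mathrm{DSPACE}(\log^2 n)$.

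## 1 Introduction

A protein structure is commonly represented by the sequence of positions of its Cα atoms. To compare two structures, one looks for a rigid-body displacement and an order-preserving correspondence between atoms that make a score large. The score adds a decreasing function of the distance over the matched pairs and subtracts a penalty for each gap. For the Structal score, Kolodny and Linial [12] approximate the global maximum in polynomial time, but their method is too slow for routine use.

The Structal Method [9, 17] is a practical alternative. It computes the best correspondence for the current displacement, superposes the matched atoms by least squares, and repeats. Andreani, Martínez and Martínez [1, 13] pointed out that these two steps have different objectives, so that the iterates may oscillate. This motivated their line-search and trust region methods, which keep the score and replace the least-squares step. At the end of [1] they observe that one can instead keep that step and use a truncated quadratic score.

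We ask whether this is the only score with which the least-squares step can be kept. Having two different objectives does not by itself produce cycles. For instance, if every atom is matched to its nearest neighbor, the iteration is the Iterative Closest Point (ICP) method [5] for every strictly decreasing pair score. The score need not increase, but the sum of squared distances decreases. A similar hidden merit function could exist for order-preserving correspondences, or the cycles could at least be short.

We show that neither is the case. For the scores described in the abstract (Assumption A1 below), we prove the following.

1. The method is free of cycles if and only if the score is a truncated quadratic (Theorem 5.2).
2. For every other score, the method simulates any automaton with $r$ cells and $q$ states per cell in which each cell reads at most three cells. The chains have $(2^rq)^{O(1)}$ atoms, and the simulation survives small perturbations of their coordinates (Theorem 5.1).
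3. For every other score, a run started at a global maximizer can enter a cycle of period $n^{\Omega(\log n)}$. For the Structal score, this order is sharp under a fixed tie-breaking rule, and predicting termination is $\mathrm{DSPACE}(\log^2n)$-hard (Theorems 5.4 and 5.5).
4. A piecewise continuous reweighting of the fit can prevent cycles only if the weight is almost everywhere proportional to the derivative of the pair score with respect to the squared distance (Theorem 5.3).

These are worst-case results in exact arithmetic. The chains have realistic bond lengths, atom separations and density, but they are large and artificial, and the oscillations have very small amplitude.

To our knowledge, earlier work on this oscillation reports that it occurs and gives sufficient conditions for avoiding it. The sufficiency of the truncated quadratic score is the observation of [1]. The sufficiency of derivative weights for convex scores is the usual majorization argument, applied to point set registration in [4, 11]. The necessity statements and the simulation are the contributions of this paper. Long runs of ICP were constructed in [2], and the $k$-means method in unbounded dimension is known to perform general computations [16]. Both are descent methods and have no cycles.

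Two of our tools have their origin in parametric shortest paths. The idea that an optimal path can read logarithmically many digits of a real parameter goes back to Carstensen [6]; see [14], and [8] for planar graphs. We give an algebraic version in which the digits can also be rewritten. It obtains products from differences of squares, in the spirit of the register programs of [3]. Our upper bound on the period adapts the path-halving argument of Gusfield [10]; see [7] for linear weights with several parameters.

Section 2 defines the scores and the algorithm. In Section 3 we encode an automaton in a Dynamic Programming problem, and in Section 4 we build the chains. The theorems are proved in Section 5. Section 6 contains final remarks.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $I$ for the identity.

We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write $\mathbf i=\sqrt{-1}$. The *axis* is $\mathbb R\times\{0\}$, and $T_t$ is the translation by $(t,0)$.

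Implicit constants may depend on the score and on the weight function.

## 2 Formulation

Let $\mathcal P=(P_1,\dots,P_M)$ and $\mathcal Q=(Q_1,\dots,Q_N)$ be sequences of points of $\mathbb R^3$, called atoms. A sequence of $n$ atoms is a *compact chain* if consecutive atoms are at distance at most $3.9$, any two atoms are at distance at least $3.7$, and the diameter is at most $8n^{1/3}$.

A *correspondence* $\Phi$ is a strictly increasing map from a nonempty subset of $\{1,\dots,N\}$ into $\{1,\dots,M\}$. For consecutive elements $i<i'$ of its domain, we count one gap if $i'>i+1$ and one gap if $\Phi(i')>\Phi(i)+1$. The *offset* $\Phi(i)-i$ can change only at a gap. For a rigid-body displacement $D$, define

$$u_i(D,\Phi)=\|P_{\Phi(i)}-D(Q_i)\|^2,\qquad S(D,\Phi)=\sum_i\varphi(u_i(D,\Phi))-g\cdot \mathrm{gaps}(\Phi),$$

and $S_{max}(D)=\max_\Phi S(D,\Phi)$. The following is assumed throughout.

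**Assumption A1.** We have $g>0$. The function $\varphi:[0,\infty)\to[0,\infty)$ is Lipschitz-continuous and has a negative right derivative at $0$. For some $d_0\in(0,\infty]$, it is strictly decreasing on $[0,d_0^2)$ and vanishes elsewhere.

The Structal score has $\varphi(u)=20/(1+u/5)$ and $g=10$. We call $\varphi$ a *truncated quadratic* if $d_0<\infty$ and $\varphi(u)=\varphi(0)\max\{0,1-u/d_0^2\}$. A matched pair is *active* if its distance is less than $d_0$, that is, if its score is positive.

The fit uses a weight function $w$, on which we always assume the following.

**Assumption A2.** The function $w:[0,\infty)\to[0,\infty)$ vanishes outside $[0,d_0^2)$, has finitely many discontinuities, and is continuous and positive at $0$.

**Algorithm 2.1.** Let $D_0$ be given and set $k\leftarrow0$.

**Step 1.** Choose $\Phi_k$ that maximizes $S(D_k,\Phi)$.

**Step 2.** Consider the Procrustes problem

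$$\text{Minimize}_D\ \sum_i w(u_i(D_k,\Phi_k))\,u_i(D,\Phi_k).\tag{1}$$

If $D_k$ solves (1), stop. Otherwise let $D_{k+1}$ be a solution, set $k\leftarrow k+1$, and go to Step 1.

A run has a *cycle* if it visits some displacement twice. The main case is that of *unit weights*, $w=1$ on $[0,d_0^2)$. For the Structal score this gives the Structal Method as described in [1]. For a truncated quadratic it gives the method of the last section of [1].

We say that $w$ is *compatible* with $\varphi$ if $w=-\lambda\varphi'$ almost everywhere, for some $\lambda>0$. A Lipschitz function is the integral of its derivative. Hence unit weights are compatible with $\varphi$ exactly when $\varphi$ is a truncated quadratic.

Finally, let $\Sigma=\{0,\dots,q-1\}$, where $q\ge2$. A map $F:\Sigma^r\to\Sigma^r$ is *local* if each coordinate of $F(\sigma)$ depends on at most three coordinates of $\sigma=(\sigma_0,\dots,\sigma_{r-1})$.

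## 3 Dynamic Programming as a decoder

We will store $\sigma$ in one real number and recover it by solving an optimization problem. We begin with an algebraic lemma.

Given integers $r,W\ge1$, let $X$ be the set of vectors $x=(x_p)_{0\le p<2^r}$ with entries in $\{0,\dots,W\}$ and $x_0=0$. A function on $X$ is *separable* if it is a sum of functions of single coordinates. For $0\le a<r$, we say that $x$ is *flat in direction $a$* if $x_{p+2^a}-x_p=x_{2^a}$ whenever bit $a$ of $p$ is zero. A *cube* is a vector that is flat in all directions. Equivalently, each $x_p$ is the sum of the $x_{2^a}$ over the nonzero bits $a$ of $p$. Put

$$\Lambda=20\cdot2^rr^3W^2,\qquad \varepsilon_a=\Lambda^{-a}.$$

**Lemma 3.1.** *There are a linear form $A$ and a function*

$$B(x)=B_0(x)-\sum_{p\ge1}\theta_px_{p-1}x_p,$$

*with $B_0$ separable and all $\theta_p>0$, that have the following properties. If $x\in X$ is a cube, then $A(x)=\sum_a\varepsilon_ax_{2^a}$ and $B(x)=A(x)^2$. Otherwise $B(x)>A(x)^2$.*

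*Proof.* Let $p'$ be obtained from $p$ by changing bit $a$. Define

$$\Pi_a[x_p]=\pm\tfrac12\left(x_{p'}^2-x_p^2-x_{2^a}^2\right),$$

with the plus sign if bit $a$ of $p$ is zero. Extend $\Pi_a$ linearly to linear forms $\ell$ in the symbols $x_p$. Then $\Pi_a[\ell]$ is separable, and

$$\Pi_a[\ell]=x_{2^a}\,\ell(x)\quad\text{if $x$ is flat in direction $a$.}\tag{2}$$

Let $y_p=x_p-x_{p-1}$, and let $\langle\cdot\rangle_a$ be the mean over the odd multiples $p$ of $2^a$. Define

$$\lambda_a=\langle y\rangle_a+x_{2^a-1},\qquad G_a=\langle y^2\rangle_a+\sum_{b<a}\Pi_b\big[2\langle y\rangle_a+x_{2^a-1}\big],$$

$$A=\sum_a\varepsilon_a\lambda_a,\qquad B=\sum_a\varepsilon_a^2G_a+2\sum_{a<b}\varepsilon_a\varepsilon_b\Pi_a[\lambda_b].$$

The only nonseparable terms of $B$ come from the squares $y_p^2$, all of which have positive coefficients. So $B$ has the required form. Moreover,

$$B-A^2=\sum_a\varepsilon_a^2(G_a-\lambda_a^2)+2\sum_{a<b}\varepsilon_a\varepsilon_b(\Pi_a[\lambda_b]-\lambda_a\lambda_b).\tag{3}$$

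Suppose that $x$ is flat in all directions smaller than $a$. Then $x_{2^a-1}=\sum_{b<a}x_{2^b}$, and (2) gives

$$G_a-\lambda_a^2=\langle y^2\rangle_a-\langle y\rangle_a^2.\tag{4}$$

Also, $y_p+x_{2^a-1}=x_p-x_{p-2^a}$ for every odd multiple $p$ of $2^a$. Adding the same lower bits to both indices does not change this last difference. Hence $x$ is flat in direction $a$ if and only if these $y_p$ are all equal.

If they are equal, then (4) vanishes and $\lambda_a=x_{2^a}$. By (2), all terms of (3) whose first index is $a$ vanish. This proves the statement about cubes.

Now let $a$ be the first direction in which $x$ is not flat. The terms of (3) with a smaller first index vanish. The right-hand side of (4) is the variance of at most $2^{r-1}$ integers that are not all equal, so it is at least $2^{-r}$. Since $|\Pi_b[x_p]|\le W^2$ and $|\lambda_b|\le2W$ for all $b$, every parenthesis in (3) has absolute value at most $10rW^2$. Therefore

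$$B-A^2\ge\varepsilon_a^2\left(2^{-r}-10r^3W^2/\Lambda\right)>0.\qquad\square$$

A *route system* is a partition of $\{1,\dots,J\}$ into nonempty *layers* $E_1,\dots,E_L$, together with rational numbers $A_e,B_e,C_e$ for each element $e$. A *route* is a sequence $s=(e_1<\dots<e_L)$ with $e_j\in E_j$. We write $A(s)=\sum_jA_{e_j}$, and similarly $B(s)$ and $C(s)$.

**Lemma 3.2.** *For every local map $F:\Sigma^r\to\Sigma^r$ there are a route system with $J\le(2^rq)^{O(1)}$ and distinct rationals $t_\sigma$, $\sigma\in\Sigma^r$, such that:*

1. *Exactly one route $s_\sigma$ maximizes $2t_\sigma A(s)-B(s)$.*
2. *$C(s_\sigma)=t_{F(\sigma)}$.*
3. *For every route $s$, the number $C(s)$ is one of the $t_\sigma$.*

*The system, and any given $t_\sigma$, can be computed from the local rules in time polynomial in $2^rq$.*

*Proof.* Let $Z=3(rq)^3$. For $z\in\Sigma$ and $0\le a<r$, put

$$\mathrm{code}_a(z)=v+Zv^2+Z^2v^3,\qquad v=aq+z.$$

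A sum of at most three codes determines the first three power sums of the numbers $v$. By Newton's identities it determines their multiset, padded with zeros. If the positions $a$ are distinct and known, it therefore determines the letters $z$.

Let $W$ be $r$ times the largest code, and apply Lemma 3.1. Let $x^\sigma$ be the cube with $x_{2^a}=\mathrm{code}_a(\sigma_a)$, and let $t_\sigma=A(x^\sigma)$. Since $\Lambda>W$, the form $A$ is injective on cubes. The identity

$$2t_\sigma A-B=t_\sigma^2-(t_\sigma-A)^2-(B-A^2)$$

then shows that $x^\sigma$ is the unique maximizer of $2t_\sigma A-B$ on $X$.

For each $a$, choose one to three positions that determine $F(\sigma)_a$, and let $p(a)$ have these positions as its nonzero bits. By the first paragraph, there is a function $f_a:\{0,\dots,W\}\to\Sigma$ with $f_a(x^\sigma_{p(a)})=F(\sigma)_a$ for all $\sigma$. The separable function

$$C(x)=\sum_a\varepsilon_a\,\mathrm{code}_a(f_a(x_{p(a)}))$$

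takes all its values among the $t_\sigma$, and $C(x^\sigma)=t_{F(\sigma)}$.

We now represent $X$ by routes. Every element will carry a label. For $1\le p<2^r$, create a *main* layer whose elements have the labels $(p,z)$, $0\le z\le W$. Between main layers $p-1$ and $p$, for $p\ge2$, insert $W$ auxiliary layers. The $i$-th of them contains:

- elements labeled $(p-1,z)$, for $0\le z\le W$, with $B_e=\theta_p(z+1)$;
- elements labeled $(p,z)$, for $W-i<z\le W$, with $B_e=0$.

Auxiliary elements have $A_e=C_e=0$. Number all elements in the lexicographic order of their labels, breaking ties by layer. A route is then a choice of one element per layer with nondecreasing labels. Its main labels $(p,x_p)$ define a vector $x\in X$.

Fix $x$ and $p\ge2$. The first $W-x_p$ auxiliary layers before main layer $p$ must use labels $(p-1,z)$ with $z\ge x_{p-1}$. The remaining ones can all have cost zero, and this happens only if they all use $(p,x_p)$. So the least total cost of these layers is

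$$\theta_p(x_{p-1}+1)(W-x_p),$$

and it is attained exactly once. This differs from $-\theta_px_{p-1}x_p$ by a separable function.

We can therefore assign numbers to the main elements so that every route over $x$ has $A(s)=A(x)$ and $C(s)=C(x)$, and the unique cheapest one has $B(s)=B(x)$. The three properties follow. All the formulas are explicit and involve polynomially many rationals of polynomial length. □

## 4 Construction of the chains

In this section $w$ is not compatible with $\varphi$, and we fix a route system given by Lemma 3.2.

Consider the $u\in(0,d_0^2)$ at which $\varphi$ is differentiable and $w$ is continuous. They form a set of full measure, which contains a point $d_1^2$ with $\varphi'(d_1^2)<0$. It also contains a point $d_2^2$ with

$$\varphi'(d_1^2)\,w(d_2^2)-\varphi'(d_2^2)\,w(d_1^2)\ne0.\tag{5}$$

Otherwise we would have $w=-\lambda\varphi'$ almost everywhere, with $\lambda>0$ because $w$ is positive near $0$. Put

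$$\chi=\min\{\varphi(0)-\varphi(13),\ \varphi(d_1^2)-\varphi(d_1^2+13)\}>0.$$

Both chains will begin with the same large *core*. Then $\mathcal Q$ continues with a straight *rod*, and $\mathcal P$ continues with a sheet of *strands* that twists around the rod. We first define a *reference configuration*, in which all routes have the same score.

**Parameters.** Call a finite distance $d$ *exceptional* if $d=d_0$ or $w$ is discontinuous at $d^2$. Let

$$h=3.8,\qquad R=hf,\qquad \delta=\frac1{3R},\qquad \mu=100f,\qquad m=4\mu,\qquad \omega=\frac{2f+\mathbf i}{2f-\mathbf i},$$

where $f\ge2J$ is an integer. We take $f=O(J)$ so large that $0$, $d_1$, $d_2$ and the exceptional distances are more than $10\delta$ apart and smaller than $R-100$.

Let $\xi_l=\big((\mu+\mathbf il)/(\mu-\mathbf il)\big)^2$. Let $\zeta_1,\dots,\zeta_m$ be the list $\xi_0,\dots,\xi_{\mu-1},-\xi_0,\dots,-\xi_{\mu-1}$ followed by its reverse, and extend it periodically. The argument of $\xi_l$ is $4\arctan(l/\mu)$, so $|\zeta_{i+1}-\zeta_i|\le4/\mu$. A *cell* is a set of integers $\{lm+1,\dots,lm+m\}$. On a cell, $\zeta$ is a palindrome with sum zero. Hence

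$$\sum_{i\in\text{cell}}\zeta_i=\sum_{i\in\text{cell}}i\,\zeta_i=0.\tag{6}$$

**The rod.** Its atoms are $(hi,0)$, for *heights* $i=1,\dots,H$. The heights are divided into a *lead-in* followed by $L$ *zones*. Zone $j$ consists of one *window* for each $e\in E_j$, arranged in decreasing order of $e$. The lead-in and the windows are unions of cells, and all windows have the same length. Let $H'$ be the total length of the zones.

**The strands.** Strand $\nu$, for $0\le\nu\le2J$, has the atom

$$(hi,\ \rho(\nu,i)\,\omega^\nu\zeta_i)$$

at height $i$. Strand $0$ occupies all heights, and the other strands occupy the zones. The radius $\rho(\nu,\cdot)$ is constant on each cell and changes by at most $\delta$ between consecutive cells. It stays at least $\delta/4$ away from the exceptional distances. It equals $R+\delta$, except in two cases:

- On strand $0$ it increases from $\delta$ to $R$ along the lead-in.
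- If $e\in E_j$, then on strand $2e$ it equals $R$ in the part of zone $j$ outside window $e$. In window $e$ it follows a profile that is the same for all $e$.

The profile takes values in $(0,R]$, and begins and ends with $R$. It contains a cell of radius $d_2$ and a *plateau* of $\lceil g(L+1)/\chi\rceil$ cells of radius $d_1$.

The lead-in and each window need $O(J^2)$ cells. Thus $H=O(J^4)$, and the number of strand atoms is $Y=H+2JH'=O(J^5)$.

**The core.** Let $\kappa\ge Y$ be an integer, to be fixed in Lemma 4.2. Consider the points $h\cdot(a,b+\mathbf ic)$ with integers $-2\kappa\le a\le0$ and $|b|,|c|\le\kappa$. Traverse the plane $a=-2\kappa$ row by row, in alternating directions. Traverse each subsequent plane in the order opposite to the previous one. Delete the points before the center of the first plane and after the center of the last plane.

The resulting path has $K\ge8\kappa^3$ atoms and ends at the origin. As a set it is symmetric about the point $z_0=(-\kappa h,0)$ of the axis.

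**The chains.** The chain $\mathcal Q$ is the core followed by the rod. The chain $\mathcal P$ is the core followed by strands $0,1,\dots,2J$, the even ones traversed upwards and the odd ones downwards.

Along a strand, the transverse step is at most $\delta+4(R+\delta)/\mu<0.16$. A bond between two strands has length at most $(R+\delta)/f+\delta$. So all bonds are shorter than $3.81$. At each height, at most one strand has radius less than $R$, and the strands span an angle of at most $2J/f\le1$. Two strand atoms of the same height are therefore at distance at least $R\sin(\arg\omega)>3.79$. Any other two atoms of a chain are at distance at least $h$. The diameters are at most $\sqrt{17}\kappa h<15.7\kappa$. Hence both chains are compact, and remain so under small perturbations.

Squared radii at consecutive heights differ by at most $1$, and $\rho(0,i)^2\le i$. Set $\rho(\nu,i)=R+\delta$ when $\nu\ge1$ and $i$ is in the lead-in. Since $h^2>14$, the squared distance from the rod atom of height $i$ to an atom of $\mathcal P$ is

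$$\begin{cases}=\rho(\nu,i)^2&\text{for the atom of strand $\nu$ at height $i$,}\\ \ge\rho(\nu,i)^2+13&\text{for any other atom of strand $\nu$,}\\ \ge\rho(0,i)^2+13&\text{for a core atom.}\end{cases}\tag{7}$$

For a route $s=(e_1,\dots,e_L)$, let $\Phi_s$ match all of $\mathcal Q$, with offset $0$ on the core and the lead-in, and offset $2e_jH'$ on zone $j$. Thus zone $j$ is matched to strand $2e_j$ at equal heights. This correspondence has $L$ gaps. The multiset of its reference distances does not depend on $s$.

The next lemma shows that Dynamic Programming has to choose a route.

**Lemma 4.1.** *There is $\tau>0$, independent of $\kappa$ and with $1/\tau=O(RH)$, such that the following holds whenever all atoms of both chains are placed within distance $\tau$ of their reference positions.*

1. *The active pairs of $\Phi_s$ are those whose reference distance is less than $d_0$.*
2. *Every optimal correspondence has the same score and the same active pairs as some $\Phi_s$.*

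*Proof.* Let $\epsilon=\min\{g,\chi\}/(4H)$. Choose $\tau\le\delta/10$ so that $|\varphi(d^2)-\varphi(d'^2)|\le\epsilon$ whenever $0\le d\le R$ and $|d-d'|\le2\tau$. Since $\varphi$ is Lipschitz-continuous, we may take $1/\tau=O(RH)$. Distances differ from their reference values by at most $2\tau<\delta/4$, which proves the first statement.

Let $S_0$ be the sum of the actual scores of the pairs $(Q_i,P_i)$, $i\le K$, and the reference scores of the rod pairs of $\Phi_s$. It does not depend on $s$. The score of every $\Phi_s$ is at least

$$S_0-g/4-gL.\tag{8}$$

Let $\Phi$ be optimal. By (7), an atom of zone $j$ can be at reference distance less than $R$ from its partner only if it lies in some window $e$ and the partner lies on strand $2e$. The windows of a zone appear in decreasing order, whereas the strands appear in increasing order. Since $\Phi$ is increasing, at most one window of the zone contains such atoms. Call it $e_j$, choosing any $e_j\in E_j$ if there is none.

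Every matched atom of zone $j$, of height $i$, is now at reference distance at least $\rho(2e_j,i)$ from its partner. In the lead-in the corresponding bound is $\rho(0,i)$. A core atom $Q_i$ scores at least $\chi-2\epsilon\ge\chi/2$ more with $P_i$ than with any other partner or with none. So the sum of the pair scores of $\Phi$ is at most $S_0+g/4$. Comparing with (8), we see that $\Phi$ has at most $L$ gaps.

Suppose that no plateau atom of window $e_j$ is matched with offset $2e_jH'$. By (7), our upper bound for each plateau atom decreases by at least $\chi$. The score of $\Phi$ is then at most $S_0+g/4-g(L+1)$, which is less than (8). The same contradiction arises if no core atom is matched with offset $0$, because $K\ge H\ge2g(L+1)/\chi$.

So the $L+1$ distinct offsets $0,2e_1H',\dots,2e_LH'$ all occur. Since $\Phi$ matches an atom of zone $j$ to strand $2e_j$ for every $j$, the sequence $s=(e_1,\dots,e_L)$ is a route. Furthermore, $\Phi$ has exactly $L$ gaps and uses no other offset.

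Among the partners that these offsets allow for $Q_i$, the atom $P_{\Phi_s(i)}$ is the nearest in the reference configuration, by a margin of at least $\delta$. In the zones this holds because the other candidates have radius $R+\delta$. In the lead-in it follows from (7), and in the core it is clear. As $4\tau<\delta$, this atom is also strictly nearest in the actual configuration.

Thus no atom scores more under $\Phi$ than under $\Phi_s$. It scores strictly less if its pair in $\Phi_s$ is active and is missing from $\Phi$. The gap penalties are equal, so the optimality of $\Phi$ gives the second statement. □

We now choose the core large enough for Lemma 4.1 to apply at every displacement with a high score.

**Lemma 4.2.** *One can choose $\kappa=O(Y/\tau)$ with the following property. If the strand atoms are moved by at most $\tau$ and $S_{max}(D)\ge S_{max}(I)$, then $\|D(Q_i)-Q_i\|\le\tau$ for all $i$.*

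*Proof.* Matching only the cores shows that $S_{max}(I)\ge K\varphi(0)$. Let $\Phi$ be optimal at $D$. Define the loss of a core atom of $\mathcal Q$ as $\varphi(0)$ minus its score, an unmatched atom having score zero. The rod contributes at most $Y\varphi(0)$, so

$$\sum_{i\le K}\mathrm{loss}_i+g\cdot\mathrm{gaps}(\Phi)\le Y\varphi(0).\tag{9}$$

Call a core atom *bad* if it is unmatched or is farther than $0.1$ from its partner. By (9), the number of bad atoms plus the number of gaps is at most $c_1Y$, for a constant $c_1$. Since $\Phi$ is increasing and $M=K+Y$, every matched core atom satisfies $|\Phi(i)-i|\le(c_1+1)Y$.

Take $\kappa>(c_1+1)Y$. Then one of the $2\kappa-1$ complete planes of the core contains no bad atom and no gap. On this plane the offset is constant and has absolute value less than $\kappa$. In particular, the partners belong to the core.

The distance between the two neighbors of a core atom is $\sqrt2h$ at the ends of a row and $2h$ elsewhere. On our plane, $\Phi$ preserves this distance up to $0.2$, so it sends ends of rows to ends of rows. Their indices form two consecutive residue classes modulo $2\kappa+1$. The offset is therefore a multiple of $2\kappa+1$, and hence zero.

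So $D$ moves each atom of this plane by at most $0.1$. Let $U$ be the rotation part of $D$. Then $U$ moves the two transverse unit vectors by at most $0.1/(\kappa h)$, and their cross product by at most $0.2/(\kappa h)$. It follows that $D$ moves every core atom by at most $0.5$. Hence $P_i$ is the atom of $\mathcal P$ nearest to $D(Q_i)$, for all $i\le K$.

By Assumption A1, $\varphi(0)-\varphi(u)$ is at least a positive multiple of $u$ on $[0,1]$. So (9) gives $\sum_{i\le K}\|D(Q_i)-Q_i\|^2=O(Y)$. By the symmetry of the core, this sum equals

$$K\|D(z_0)-z_0\|^2+\sum_{i\le K}\|(U-I)(Q_i-z_0)\|^2.$$

The complete planes contribute $\Omega(K\kappa^2\|U-I\|^2)$ to the second term. All atoms of $\mathcal Q$ lie within $2\kappa h$ of $z_0$, so they move by $O(\sqrt{Y/K})$. This is at most $\tau$ if $\kappa$ is a sufficiently large multiple of $Y/\tau$. □

With this choice the chains have $O(J^{30})$ atoms. The twist (6) allows us to solve their Procrustes problems exactly.

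**Lemma 4.3.** *Modify $\mathcal P$ by translating cells of strands along the axis and changing their radii. For a route $s$, let $b_i$ be the axial shift of $P_{\Phi_s(i)}$. Let the weights $w_i\ge0$ be constant on each cell and equal to $w_*>0$ on the core, and suppose that $\sum_iw_i|b_i|<w_*$. Then the unique minimizer of $\sum_iw_iu_i(D,\Phi_s)$ is $T_b$, where $b=\sum_iw_ib_i/\sum_iw_i$.*

*Proof.* Let $\bar Q$ be the weighted centroid of $\mathcal Q$. It lies on the axis. An optimal displacement sends $\bar Q$ to the weighted centroid of the partners, which is $T_b(\bar Q)$ by (6). Its rotation part $U$ maximizes $\mathrm{tr}(U^TV)$, where

$$V=\sum_iw_i(Q_i-\bar Q)(Q_i-\bar Q)^T+\sum_iw_i(P_{\Phi_s(i)}-Q_i)(Q_i-\bar Q)^T.$$

The core contains the six points at distance $\kappa h$ from $z_0$ in the coordinate directions. So the eigenvalues of the first sum are at least $2w_*\kappa^2h^2$.

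Only rod atoms contribute to the second sum, and for them $Q_i-\bar Q$ is parallel to the axis. By (6), the transverse components of $P_{\Phi_s(i)}-Q_i$ contribute zero on each cell. Only the axial diagonal entry remains, and its absolute value is at most $3w_*\kappa h$. Thus $V$ is symmetric and positive definite, and $U=I$ is the unique maximizer. □

It remains to write the numbers $A_e,B_e,C_e$ into $\mathcal P$. Let $w_{tot}>0$ be the total weight of the pairs of $\Phi_s$ in the reference configuration. It does not depend on $s$. For each element $e$, define $\alpha_e,\beta_e,\gamma_e$ by

$$\begin{aligned}-m\left[\varphi'(d_1^2)\alpha_e+\varphi'(d_2^2)\beta_e\right]&=A_e,\\ m\left[w(d_1^2)\alpha_e+w(d_2^2)\beta_e\right]&=w_{tot}C_e,\\ -m\left[\varphi'(d_1^2)(\alpha_e^2+2d_1\gamma_e)+\varphi'(d_2^2)\beta_e^2\right]&=B_e.\end{aligned}\tag{10}$$

The first two equations are solvable by (5), and the third then determines $\gamma_e$. This is where incompatibility is used: it lets us prescribe independently what Step 1 and Step 2 see.

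Let $\eta>0$. On strand $2e$, inside window $e$, translate one cell of radius $d_1$ along the axis by $\eta\alpha_e$ and change its radius to $d_1+\eta^2\gamma_e$. Translate one cell of radius $d_2$ by $\eta\beta_e$. From now on, $\mathcal P$ is the chain obtained by doing this for every $e$.

**Lemma 4.4.** *There are disjoint closed intervals $I_\sigma$ of positive length, centered at $t_\sigma$, such that the following holds for all sufficiently small $\eta$. If $t\in I_\sigma$, then $s_\sigma$ is the unique route that maximizes $S(T_{\eta t},\Phi_s)$. Problem (1) with $D_k=T_{\eta t}$ has the unique solution $T_{\eta\psi_\sigma(t)}$, where $\psi_\sigma:I_\sigma\to I_{F(\sigma)}$ is continuous. For unit weights, $\psi_\sigma\equiv t_{F(\sigma)}$.*

*Proof.* By Lemma 3.2, we can choose the intervals so that $s_\sigma$ is the unique maximizer of $2tA(s)-B(s)$ for all $t\in I_\sigma$. Take $\eta$ so small that the modification of $\mathcal P$ and these translations move every atom by less than $\tau/2$.

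At $T_{\eta t}$, the two modified cells of an element $e$ of $s$ have squared distances

$$(d_1+\eta^2\gamma_e)^2+\eta^2(\alpha_e-t)^2\quad\text{and}\quad d_2^2+\eta^2(\beta_e-t)^2.$$

Every other squared distance in $\Phi_s$ exceeds its reference value by $\eta^2t^2$. By (10) and the differentiability of $\varphi$ at $d_1^2$ and $d_2^2$,

$$S(T_{\eta t},\Phi_s)=\Gamma(\eta,t)+\eta^2\,[2tA(s)-B(s)]+o(\eta^2),\tag{11}$$

uniformly for bounded $t$, where $\Gamma$ does not depend on $s$. This proves the first assertion. By Lemma 4.1, every optimal correspondence has the active pairs of $\Phi_{s_\sigma}$, and only active pairs enter (1).

The weights in (1) are constant on the core and on each cell. No reference distance of $\Phi_{s_\sigma}$ is exceptional. So, for small $\eta$, the weights are continuous in $t$, and they tend uniformly to their reference values as $\eta\to0$. Lemma 4.3 therefore applies. With the second equation of (10), it shows that the solution is $T_{\eta\psi_\sigma(t)}$, where $\psi_\sigma$ is continuous and tends uniformly to $C(s_\sigma)=t_{F(\sigma)}$. Unit weights are equal to their reference values, so in that case $\psi_\sigma\equiv t_{F(\sigma)}$. □

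## 5 Oscillation results

**Theorem 5.1.** *Suppose that the weights are unit weights and $\varphi$ is not a truncated quadratic. For every local map $F:\Sigma^r\to\Sigma^r$ there are compact chains with $(2^rq)^{O(1)}$ atoms and distinct translations $D^\sigma$, $\sigma\in\Sigma^r$, such that the following holds for every choice of $\Phi_k$ in Step 1.*

1. *If $D_k=D^\sigma$, the unique solution of (1) is $D^{F(\sigma)}$.*
2. *If $S_{max}(D_k)\ge S_{max}(I)$, then (1) has a unique solution, which is one of the $D^\sigma$. This applies in particular if $D_k$ is a global maximizer of $S_{max}$.*
3. *There are disjoint neighborhoods $\mathcal U_\sigma$ of the $D^\sigma$ such that, after any sufficiently small perturbation of the chains, the solution of (1) is unique, is the same for all $D_k\in\mathcal U_\sigma$, and belongs to $\mathcal U_{F(\sigma)}$.*

*Proof.* Take the chains of Section 4 with $\eta$ small, and put $D^\sigma=T_{\eta t_\sigma}$. The first statement is contained in Lemma 4.4.

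In the second case, Lemma 4.2 allows us to apply Lemma 4.1 to $\mathcal P$ and $D_k(\mathcal Q)$. So (1) is the Procrustes problem of some $\Phi_s$ with its reference weights. By Lemma 4.3 and (10), its unique solution is $T_{\eta C(s)}$. By the third property in Lemma 3.2, this is one of the $D^\sigma$.

For the third statement, let $D_k$ be near $D^\sigma$ and let the perturbation be small. Lemma 4.1 still applies, and by continuity $s_\sigma$ is still the only best route. Hence the pairs and weights in (1) do not depend on $D_k$. The matrix $V$ of Lemma 4.3 keeps a positive determinant. The optimal rotation is then its orthogonal polar factor, which is unique and depends continuously on the coordinates. So the solution tends to $D^{F(\sigma)}$ as the perturbation tends to zero. □

**Remark.** By the third statement, every cycle of $F$ of length at least two gives a cycle of Algorithm 2.1 with the same period, for an open set of pairs of chains. This cycle is reached from an open set of initial displacements. Thus an assumption of general position does not exclude oscillation.

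We can now answer the question of the Introduction.

**Theorem 5.2.** *For unit weights, the following are equivalent:*

1. *$\varphi$ is a truncated quadratic.*
2. *Every run of Algorithm 2.1, on any two sequences of points, stops after finitely many iterations.*
3. *No run on a pair of compact chains has a cycle.*

*Proof.* Suppose that $\varphi$ is a truncated quadratic. Let $\mathcal A_k$ be the set of indices of the active pairs of $\Phi_k$ at $D_k$, and put

$$v_k=\max_D\sum_{i\in\mathcal A_k}\varphi(0)\left(1-u_i(D,\Phi_k)/d_0^2\right)-g\cdot\mathrm{gaps}(\Phi_k).$$

If the algorithm does not stop at $D_k$, then $S_{max}(D_k)<v_k\le S_{max}(D_{k+1})$. In an infinite run, $v_k$ would thus increase strictly. But it is determined by $(\Phi_k,\mathcal A_k)$, so it takes finitely many values. Hence 1 implies 2.

A cycle can be repeated forever, so 2 implies 3. If 1 fails, Theorem 5.1 with $r=1$, $q=2$ and $F(\sigma)=1-\sigma$ gives a cycle, so 3 fails. □

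The same construction shows which weights can repair a given score.

**Theorem 5.3.** *If $w$ is not compatible with $\varphi$, then Algorithm 2.1 has a cycle on some pair of compact chains. Conversely, suppose that $\varphi$ is convex, is continuously differentiable on $[0,d_0^2)$, and satisfies $w=-\lambda\varphi'$ there, with $\lambda>0$. Then no run has a cycle.*

*Proof.* Apply Lemma 4.4 with $r=1$, $q=2$ and $F(\sigma)=1-\sigma$. The continuous map $\psi_1\circ\psi_0$ sends $I_0$ into itself, so it has a fixed point $t$. Since $I_0$ and $I_1$ are disjoint, the run from $T_{\eta t}$ has period two.

Under the hypotheses of the converse, $\varphi(u)\ge\varphi(u')-w(u')(u-u')/\lambda$ for all $u,u'\ge0$. Take $u'=u_i(D_k,\Phi_k)$ and $u=u_i(D_{k+1},\Phi_k)$, and add over $i$. Since $D_k$ does not solve (1), we obtain $S_{max}(D_{k+1})>S_{max}(D_k)$. □

**Remark.** For the Structal score, the continuous weight functions that exclude cycles are therefore exactly the positive multiples of $(1+u/5)^{-2}$.

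To bound the period from above we need a rule for ties. Consider the directed graph with a source, a sink and a vertex for each pair $(i,j)$. It has an edge from $(i,j)$ to $(i',j')$ whenever $i<i'$ and $j<j'$, and edges from the source to every pair and from every pair to the sink. The weight of an edge is the pair score of its head (zero for the sink) minus the gap penalties that it incurs. Correspondences are then the paths from source to sink, and scores are path weights.

Fix a numbering of the edges. The *lexicographic rule* prefers, among paths of equal weight, the one with the largest sum of $2^l$ over its edge numbers $l$. Under this rule we also require that the solution chosen in Step 2 depends only on problem (1).

**Theorem 5.4.** *Suppose that the weights are unit weights.*

1. *If $\varphi$ is not a truncated quadratic, there is $c>0$ such that the following holds for all large $n$. On some pair of compact chains with at most $n$ atoms, every run started at a global maximizer of $S_{max}$ is infinite and enters a cycle of least period at least $n^{c\log n}$.*
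2. *If $\varphi$ is a rational function and the lexicographic rule is used, every run on sequences of at most $n$ points visits at most $n^{O(\log n)}$ distinct displacements.*

*In particular, the longest period of the Structal Method with the lexicographic rule is $n^{\Theta(\log n)}$.*

*Proof.* For the first statement we simulate a counter with delayed carries. Its letters are the pairs $(z,y)$ with $0\le z<2^r$ and $y\in\{0,1\}$, so $q=2^{r+1}$. The new letter $(z_a',y_a')$ in position $a$ is defined by

$$z_a'+2^ry_a'=z_a+y_{a-1},\qquad y_{-1}=1.$$

This is a local map. Adding the equation over a periodic orbit of length $\ell\ge1$ gives $2^r\sum y_a=\sum y_{a-1}$ for every $a$. Hence $\ell=2^{r^2}\sum y_{r-1}$. So the map has no fixed point, and all its periods are multiples of $2^{r^2}$.

The chains of Theorem 5.1 have $2^{O(r)}$ atoms, so we can take $r=\Omega(\log n)$. A global maximizer exists by Lemma 4.2 and the continuity of $S_{max}$. After one iteration from it, the run follows the counter. This proves the first statement.

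For the second, let *table $l$* list the best path with at most $2^l$ edges between every two vertices, whenever such a path exists. Paths without edges are allowed. Table $0$ does not depend on $D$. Both the weight and the tie-breaking quantity are additive along paths. Hence every entry of table $l+1$ is a concatenation of two entries of table $l$.

Fix a value of table $l$. Then table $l+1$ is determined by the signs of $n^{O(1)}$ differences of path weights. After clearing denominators, which have constant sign, these are polynomials of degree $O(n^2)$ in the $12$ entries of $D$. A family of $a$ real polynomials of degree at most $b$ in $12$ variables realizes $O((ab)^{12})$ sign vectors in $\{-,0,+\}^a$ [15]. So each value of table $l$ leads to at most $n^{O(1)}$ values of table $l+1$, with an exponent independent of $l$.

Table $\lceil\log_2(n+1)\rceil$ contains the correspondence chosen in Step 1. Hence only $n^{O(\log n)}$ correspondences can be chosen. A rational $\varphi$ has $d_0=\infty$, so all pairs are active and $D_{k+1}$ depends only on $\Phi_k$. □

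**Theorem 5.5.** *Consider the problem of deciding whether the Structal Method stops in exact arithmetic, given two compact chains and an initial translation with rational coordinates. This problem is hard for $\mathrm{DSPACE}(\log^2n)$ under polynomial-time many-one reductions, for any rule for ties.*

*Proof.* Take a deterministic Turing machine that always halts and uses $O(\log^2n)$ work cells on a read-only input of length $n$. Divide the work tape into $r=O(\log n)$ blocks of $O(\log n)$ cells. A letter records the contents of a block. If the work head is in that block, it also records the state and the positions of both heads. There are $q=n^{O(1)}$ letters.

For a fixed input, the next letter of a block depends only on that block and its two neighbors. Let accepting configurations be fixed, and let rejecting ones flip an extra bit forever. Defining the rule arbitrarily on meaningless triples, we obtain a local map. By Theorem 5.1, the run from the translation that encodes the initial configuration stops if and only if the machine accepts.

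It remains to check that the chains can be written down in polynomial time. For the Structal score we may take $d_1=1$, $d_2=2$ and rational radii. The reference configuration and the solutions of (10) then consist of polynomially many rationals of polynomial length.

The numbers $t_\sigma$, $A_e$ and $B_e$ have a common denominator of polynomial length. So distinct values of $2t_\sigma A(s)-B(s)$ differ by at least $2^{-n^{O(1)}}$. Since $\varphi''$ is bounded, the remainder in (11) at $t=t_\sigma$ is at most $2^{n^{O(1)}}\eta^4$ for $\eta\le1$. Thus $\eta=2^{-n^{c}}$, for a sufficiently large integer constant $c$, makes $s_\sigma$ the best route at $D^\sigma$. It also meets the size conditions of Lemmas 4.1 and 4.3. This is all that the first statement of Theorem 5.1 requires. □

## 6 Final remarks

The trust region methods of [1] were introduced to make the two phases of a superposition method pursue the same objective. Within our class of scores and weighted Procrustes steps, such agreement is necessary for the absence of cycles. With unit weights, two positive distances below $d_0$ at which $\varphi$ has different slopes are enough to produce cycles of superpolynomial length. Starting at the global solution does not prevent them.

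The chains constructed here are not meant as models of natural proteins. We imposed no conditions on bond angles, and we made no attempt to reduce the exponent in their size. Moreover, the scores along a cycle are very close to one another. An implementation that stops when the score changes by less than a fixed tolerance may therefore halt on these examples without having reached a fixed point.

Two questions remain open. The first is how long a cycle can be when its displacements must be separated by a fixed amount. The second is whether termination of the Structal Method can be decided in space $O(\log^2n)$, in which case the problem of Theorem 5.5 would be complete for that class.
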